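\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ifn}{\mathbf{1}}

\title{Peeking at extrema, one step at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{B20} bounds the expected outcome of unlimited peeking at a test supermartingale by an explicit function of its present value and running maximum.
We derive the bound and its accompanying properties from a single change in the lower limit of an integral, and we correct the theorem's equality clause.
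\end{abstract}

\section{The problem of the unseen maximum}

Imagine an experimenter who watches the evidence against a null hypothesis rise and fall, and who will publish the highest value it ever takes.
Partway through the experiment, we know the current evidence and the record so far.
If the null is true, how large should we expect the published number to be?

When the evidence is a nonnegative supermartingale, Theorem 4 of \citet{B20} gives an upper bound in closed form, a process of the kind introduced by \citet{AY79}.
The tests in that paper are built on this theorem.
It belongs to a line of work on calibrating running maxima \citep{SSVV11, D11}, which offers three ways to reach the bound.
One can prove the maximal inequality of \citet{V39} and integrate it, or mix a continuum of stopped processes, or construct a concave potential and then use its tangents.

We show that none of these preparations is needed.
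Section \ref{sec:warm} compares two integrals of the same function.
Section \ref{sec:bound} turns that comparison into the theorem, using only elementary properties of conditional expectation and monotone convergence.
The bound is proved without stopping times, maximal inequalities, mixtures, differentiation or convexity, and the concavity of the potential comes out as a by-product.

One clause of the original statement is false: it asserts equality for every martingale, which fails even for a constant process.
Section \ref{sec:eq} determines exactly when equality holds, and shows that the bound is still the best possible for martingales.
Section \ref{sec:disc} compares our argument with earlier ones.
The main proof is given in full in the text, and supplementary proofs are in the appendix.

\section{Setup: test supermartingales and their records}

Throughout, $M$ is a nonnegative discrete-time supermartingale for a filtration $(\cF_t)$, started at $M_0 = 1$.
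Its record at time $t$ is $S_t := \max_{n \leq t} M_n$, and its ultimate record is $S_\infty := \sup_n M_n$, which need not be attained.
The published number is $g(S_\infty)$, where $g$ converts evidence to the scale of a test statistic.
We ask of $g$ only what \citet{B20} does.

\begin{assumption}
The function $g : (0,\infty) \to \mathbb{R}$ is nondecreasing, and $\int_1^\infty g(x)\, x^{-2}\, dx < \infty$.
\end{assumption}

Thus $g$ may have jumps and take either sign.
We put $g(\infty) := \lim_{x \to \infty} g(x)$, and extend a function given only on $[1,\infty)$ to the left by the constant $g(1)$.
For $s > 0$, let
\[
\cG(s) := \int_0^1 g\Big(\frac{s}{u}\Big)\, du = s \int_s^\infty \frac{g(x)}{x^2}\, dx ,
\qquad
h(s) := \int_s^\infty \frac{g(x) - g(s)}{x^2}\, dx \;\geq\; 0 .
\]
The function $h$ is written $\cG'$ in \citet{B20}.
We use a separate letter because $\cG$ has a corner wherever $g$ jumps.

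\section{Warm-up: what happens at a new record?}
\label{sec:warm}

With record $s$ and current value $m$, the proposed bound is $g(s) + m\,h(s)$.
If $m$ exceeds $s$, the record must be updated to $m$.
This update cannot raise the bound.

\begin{lemma}[Updating the record]
\label{lem:key}
For all $s, m > 0$,
\[
\cG(m) = g(m) + m\,h(m) \;\leq\; g(s) + m\,h(s) .
\]
\end{lemma}

\begin{proof}
Since $m \int_m^\infty x^{-2}\,dx = 1$,
\begin{equation}
\label{eq:key}
\cG(m) = g(s) + m \int_m^\infty \frac{g(x) - g(s)}{x^2}\, dx
\;\leq\; g(s) + m \int_s^\infty \frac{g(x) - g(s)}{x^2}\, dx ,
\end{equation}
because the integrand is $\leq 0$ to the left of $s$ and $\geq 0$ to its right.
At $s = m$ the two sides agree.
\end{proof}

\section{Estimating the ultimate maximum}

\subsection{The bound}
\label{sec:bound}

\begin{theorem}[{\citealp[Theorem 4]{B20}}]
\label{thm:main}
For every $t$, almost surely,
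\begin{align*}
\E[g(S_\infty) \mid \cF_t] \leq Y_t
&\stackrel{\textup{(a)}}{:=} \Big(1 - \frac{M_t}{S_t}\Big) g(S_t) + M_t \int_{S_t}^\infty \frac{g(x)}{x^2}\, dx \\
&\stackrel{\textup{(b)}}{=} \Big(1 - \frac{M_t}{S_t}\Big) g(S_t) + \frac{M_t}{S_t}\, \cG(S_t) \\
&\stackrel{\textup{(c)}}{=} \cG(S_t) - (S_t - M_t)\, h(S_t) \\
&\stackrel{\textup{(d)}}{=} g(S_t) + M_t\, h(S_t) ,
\end{align*}
and $Y$ is nonnegative if $g$ is.
The function $\cG$ is concave, nondecreasing and continuous, with derivative $h$ at every continuity point of $g$.
\end{theorem}

\begin{proof}
\emph{The formulas.}
Each of (a)--(d) is affine in $M_t$, equals $g(S_t)$ at $M_t = 0$, and equals $\cG(S_t)$ at $M_t = S_t$, by the equality in Lemma \ref{lem:key}.
So they coincide.
By (d), $Y_t \geq g(S_t) \geq g(1)$.
This gives the nonnegativity claim, and makes the conditional expectations below well defined.

\emph{The bound.}
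The record $S_{n+1}$ is either $S_n$ or $M_{n+1}$.
Trivially in the first case, and by Lemma \ref{lem:key} in the second,
\begin{equation}
\label{eq:step}
g(S_{n+1}) + M_{n+1}\, h(S_{n+1}) \;\leq\; g(S_n) + M_{n+1}\, h(S_n) .
\end{equation}
As $h \geq 0$, conditioning on $\cF_n$ gives $\E[Y_{n+1} \mid \cF_n] \leq Y_n$.
Hence, for $n \geq t$,
\begin{equation}
\label{eq:finite}
\E[g(S_n) \mid \cF_t] \;\leq\; \E[Y_n \mid \cF_t] \;\leq\; g(S_t) + M_t\, h(S_t) .
\end{equation}
If $g$ is continuous or the supremum $S_\infty$ is attained, monotone convergence proves the bound.

To cover all cases, fix $\lambda > 1$.
From time $t$ on, replace $M_n$ by $\lambda M_n$ and $S_n$ by $T_n := \max(S_t, \lambda M_{t+1}, \dots, \lambda M_n)$ in (d), \eqref{eq:step} and \eqref{eq:finite}.
These steps remain valid, since $\lambda M$ is a nonnegative supermartingale and $T_{n+1}$ is either $T_n$ or $\lambda M_{n+1}$.
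They give $\E[g(T_n) \mid \cF_t] \leq g(S_t) + \lambda M_t\, h(S_t)$.
Now $\lim_n g(T_n) \geq g(S_\infty)$, because $T_n \geq S_\infty$ eventually if $S_\infty$ is finite, and $T_n \to \infty$ otherwise.
Let $n \to \infty$ and then $\lambda \downarrow 1$.

\emph{The function $\cG$.}
Lemma \ref{lem:key} says that $\cG(m) = \min_{s > 0}\, [\,g(s) + m\,h(s)\,]$.
A minimum of nondecreasing affine functions is nondecreasing and concave, and hence continuous on $(0,\infty)$.
Where $g$ is continuous, the product rule gives $\cG'(s) = \int_s^\infty g(x)\,x^{-2}\,dx - g(s)/s = h(s)$.
\end{proof}

\subsection{Consequences for the null distribution}

The proof has also shown that $Y$ is a supermartingale.
Ville's inequality, the starting point of the original proof, is now a special case: for $c > 1$, the choice $g = \ifn_{[c,\infty)}$ has $Y_0 = 1/c$, so $\Pr(S_\infty \geq c) \leq 1/c$.

In other words, $S_\infty$ is stochastically dominated by $1/\cU$, with $\cU$ uniform on $[0,1]$.
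For general $g$, form (c) gives $\sup_t Y_t \leq \cG(S_\infty)$.
Whatever a peeker at $Y$ reports is therefore stochastically dominated by $\cG(1/\cU)$.

\subsection{The case of equality}
\label{sec:eq}

For the martingale $M \equiv 1$ and $g = \log$, Theorem \ref{thm:main} reads $0 \leq 1$.
So the martingale property does not imply equality, and adding the condition $M_t \to 0$ does not help (Appendix \ref{sec:example}).

The correct statement comes from keeping what the proof discards.
Write $M_\infty := \lim_n M_n$, and define the nonnegative drift and overshoot terms
\[
\delta_n := M_n - \E[M_{n+1} \mid \cF_n] ,
\qquad
O_n := S_{n+1} \int_{S_n}^{S_{n+1}} \frac{g(x) - g(S_n)}{x^2}\, dx .
\]

\begin{theorem}[The exact gap]
\label{thm:gap}
For every $t$, almost surely,
\[
Y_t - \E[g(S_\infty) \mid \cF_t]
= \E\Big[\, M_\infty\, h(S_\infty) + \sum_{n \geq t} \big( O_n + \delta_n\, h(S_n) \big) \Bigm| \cF_t \Big] .
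\]
In particular, a martingale attains the bound a.s.\ at time $t$ if and only if $M_\infty h(S_\infty)$ and all $O_n$ with $n \geq t$ vanish a.s.
If $g$ is strictly increasing, then for any $M$ the bound is attained exactly on $\{M_t = 0\}$, up to a null set.
\end{theorem}

Equality does hold once we take the supremum over all martingale continuations of the past.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Fix $t$ and $r > 1$.
On an extension of the probability space, there is a process $\tilde M$ that agrees with $M$ up to time $t$, is a nonnegative martingale from time $t$ on, and satisfies
\[
\E\big[g(\textstyle\sup_n \tilde M_n) \mid \cF_t\big] \;\geq\; g(S_t) + r^{-1} M_t\, h(S_t) .
\]
\end{proposition}

\subsection{Decomposing a general process}

Step \eqref{eq:step} works because a record moves only when the process stands at it.
The same fact gives a direct proof of the martingale-max decomposition \citep[Theorem 12]{B20}, which is the case $w = \cG'$ below.
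Here too concavity is unnecessary.
For any process $X$, write $X^*_t := \max_{n \leq t} X_n$ and $\Delta X_t := X_t - X_{t-1}$.

\begin{proposition}[Martingale-max decomposition]
\label{prop:mm}
Let $w : [1,\infty) \to (0,\infty)$ be Borel, and let $B$ be a real adapted process.
There is exactly one process $N$ with $N_0 = 1$ such that, for all $t \geq 1$,
\[
\Delta B_t = w(N^*_{t-1})\, \Delta N_t
\qquad \text{and} \qquad
B^*_t - B_t = w(N^*_t)\, (N^*_t - N_t) .
\]
If $B$ is a (super)martingale and $N$ is integrable, then $N$ is a (super)martingale.
\end{proposition}

The original statement leaves integrability implicit.
It cannot be dropped (Appendix \ref{sec:note}).

\section{Discussion}
\label{sec:disc}

\subsection{Earlier proofs}

The proof in \citet{B20} goes through tail probabilities, as does the unconditional version in \citet[Theorems 2--4]{SSVV11}.
Optional stopping gives Ville's inequality, which gives a conditional stochastic ordering of the future maximum.
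This is transferred to $g$, and the resulting expectation is evaluated.
The argument is short if Ville's inequality is granted, but that inequality is the theorem itself for indicator functions.
Steps \eqref{eq:key}--\eqref{eq:finite} treat every $g$ at once, in about the space usually spent on that special case.

\citet[Proposition 2.1 and (3.3)]{D11} work pathwise.
They reduce to right-continuous $g$, represent it by a measure on thresholds, and mix the strategies that stop at each threshold.
Our proof needs neither the reduction nor the measure.

The closest argument starts from a concave function and uses its tangent-line inequality to show that the process in form (c) is a supermartingale.
Versions appear in \citet[Proposition 2]{OY04}, \citet[Lemma 4.2]{D11}, \citet[Lemma 5]{B20} and \citet[Proposition 5.1]{B26}.
Our \eqref{eq:step} is that inequality, and we claim neither it nor the supermartingale as new.
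To apply it to a given $g$, however, one first has to show that $\cG$ is concave and that its tangents have intercept $g$.
\citet[Lemmas 2.2 and 5.1]{D11} establish this correspondence through the mixing measure and Stieltjes integration by parts.
\citet{B20} differentiates $\cG$, treating $g$ as continuous.
Our simplification is to remove this stage.
Display \eqref{eq:key} gets the inequality straight from the monotonicity of $g$, and concavity is read off afterwards.

\subsection{Technical tools}

Deriving martingale inequalities from deterministic ones is an established method \citep{ABPST13}.
The expression for $\cG$ as a minimum is, after a change of variables, the variational formula for the superquantile due to \citet{RU00}.
The factor $\lambda$ adapts the familiar passage from a strict to a weak inequality in a tail bound.
Some such step is needed, because a martingale can approach a jump of $g$ without reaching it \citep[Remark 4.4]{dlP26}.

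Theorem \ref{thm:gap} combines two existing calculations.
\citet{dlP26} split the slack in Ville's inequality into overshoot, drift and residual mass.
The term $O_n$ is the Bregman remainder of \citet{B20, B26}, written as an integral.
The process in Proposition \ref{prop:sharp} discretizes a martingale from \citet[Theorem 2]{SSVV11}, and the corresponding optimality result for hedging is in \citet{D11}.
Proposition \ref{prop:mm} joins the discrete balayage identity of \citet[Lemma 1]{OY04} to the recursion of \citet{L52}.
Its continuous-time counterpart is developed by \citet{CEO12}.

\subsection{Future work}

For martingales that tend to zero, Theorem \ref{thm:gap} attributes all the conservatism of $Y$ to overshoot.
Lower bounds on the expected overshoot for particular test statistics would therefore sharpen the estimate.
By Proposition \ref{prop:sharp}, any such improvement has to use more than the martingale property.

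\appendix

\section{Proofs of supplementary results}

\subsection{Preliminaries}

Theorem \ref{thm:main} depends on nothing in this appendix.
For Theorem \ref{thm:gap} we use two textbook facts \citep[Chapter 5]{Dur10}.
A nonnegative supermartingale converges a.s.\ to a finite limit, so $M_\infty$ exists and $S_\infty < \infty$.
A uniformly integrable sequence that converges a.s.\ also converges in $L^1$.

\subsection{Deferred proofs}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
The two sides of \eqref{eq:step} differ by exactly $O_n$.
This is clear if $S_{n+1} = S_n$, and otherwise follows from the equality in \eqref{eq:key} with $s = S_n$ and $m = M_{n+1} = S_{n+1}$.
Therefore $\E[Y_{n+1} + O_n \mid \cF_n] = Y_n - \delta_n h(S_n)$.
Summing, for $k > t$,
\[
Y_t = \E\Big[\, Y_k + \sum_{n=t}^{k-1} \big( O_n + \delta_n\, h(S_n) \big) \Bigm| \cF_t \Big] .
\]
Monotone convergence handles the sum as $k \to \infty$.
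It remains to show that $Y_k$ converges in $L^1$ to $Y_\infty := g(S_\infty) + M_\infty h(S_\infty)$.

On paths where $S_\infty$ is attained, $S_k$ is eventually constant, and $Y_k \to Y_\infty$ by (d).
On the other paths $M_\infty = S_\infty$, so (b) and the continuity of $\cG$ give $Y_k \to \cG(S_\infty) = Y_\infty$.

For uniform integrability, let $\varepsilon(K) := \int_K^\infty (g(x) - g(1))\, x^{-2}\, dx$.
Then $h(s) \leq \varepsilon(K)$ whenever $s \geq K \geq 1$.
Considering $M_k \leq K$ and $M_k > K$ separately,
\[
g(1) \;\leq\; Y_k \;\leq\; g(S_\infty) + K \varepsilon(1) + \varepsilon(K)\, M_k .
\]
Here $g(S_\infty)$ is integrable by Theorem \ref{thm:main}, $\E[M_k] \leq 1$, and $\varepsilon(K) \to 0$ as $K \to \infty$.
So $(Y_k)$ is uniformly integrable, and the identity follows.
The criterion for martingales is the case $\delta_n \equiv 0$, since all terms are nonnegative.

Now let $g$ be strictly increasing, so that $h > 0$, and let $A \in \cF_t$ be the event that the gap is zero.
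Almost surely on $A$, we have $M_\infty = 0$ and $\delta_n = O_n = 0$ for all $n \geq t$.
Also, $O_n = 0$ forces $S_{n+1} = S_n$.
Thus $(\ifn_A M_n / S_t)_{n \geq t}$ is a martingale with values in $[0,1]$ and limit $0$, which makes $M_t = 0$ a.s.\ on $A$.
Conversely, on $\{M_t = 0\}$ the process a.s.\ stays at zero, and both sides of the bound equal $g(S_t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $\cU$ uniform on $(0,1)$ and independent of $\cF_t$.
For $k \geq 1$ set
\[
\tilde M_{t+k} := r^k S_t \, \ifn\{ r^k S_t \leq M_t / \cU \} ,
\]
and after time $t$ use the filtration generated by $\cF_t$ and $\tilde M$.
The first step goes to $r S_t$ with conditional probability $M_t / (r S_t)$, and otherwise to $0$.
Each later step multiplies a nonzero value by $r$ with conditional probability $1/r$, and otherwise goes to $0$, which is absorbing.
So $\tilde M$ is a martingale from time $t$ on.

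By construction, $\sup_n \tilde M_n \geq \max\big(S_t,\, M_t / (r\,\cU)\big)$.
Given $\cF_t$, the variable $M_t / (r\,\cU)$ has density $M_t / (r x^2)$ on $x > S_t$.
Hence $\E[g(\sup_n \tilde M_n) \mid \cF_t] - g(S_t) \geq r^{-1} M_t\, h(S_t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mm}]
Since $w > 0$, the first equation determines an adapted $N$ recursively.
Every process $X$ satisfies Lindley's recursion
\[
X^*_t - X_t = (X^*_{t-1} - X_{t-1} - \Delta X_t)^+ .
\]
Let $D_t := w(N^*_t)(N^*_t - N_t)$.
The second factor vanishes when $N^*_t \neq N^*_{t-1}$, so the recursion for $N$ gives
\[
D_t = w(N^*_{t-1})\,(N^*_t - N_t) = (D_{t-1} - \Delta B_t)^+ .
\]
Thus $D$ and $B^* - B$ obey the same recursion and both start at $0$, which proves the second equation.
Finally, when $B$ and $N$ are integrable, $\E[\Delta B_t \mid \cF_{t-1}] = w(N^*_{t-1})\, \E[\Delta N_t \mid \cF_{t-1}]$, so the two drifts have the same sign.
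\end{proof}

\subsection{A note on integrability}
\label{sec:note}

In Proposition \ref{prop:mm}, take $w(s) = 1/(2\sqrt{s})$, the derivative of $\cG(s) = \sqrt{s}$.
Let $\xi \geq 0$ have mean $1$ and $\E[\xi^{3/2}] = \infty$.
Start $B$ at $1$, put $\Delta B_1 = (\xi - 1)/2$ and $\Delta B_2 = \pm\xi$ with an independent fair sign, and keep $B$ constant afterwards.
Then $B$ is a martingale.
But $N_1 = \xi$, so $|\Delta N_2| \geq 2\xi^{3/2}$ is not integrable.

\section{Worked example: double or nothing}
\label{sec:example}

Let $M$ double or drop to zero at each step, with equal probabilities.
This is a martingale with $M_\infty = 0$.
For $g = \log$ we have $h(s) = 1/s$, so $Y_0 = 1$.
The number of doublings has mean $\sum_{k \geq 1} 2^{-k} = 1$, which gives $\E[\log S_\infty] = \log 2 < 1$.
Each doubling contributes the overshoot
\[
O_n = 2 \int_1^2 \frac{\log y}{y^2}\, dy = 1 - \log 2 ,
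\]
so overshoot accounts for the whole gap, as Theorem \ref{thm:gap} requires.

For $g = \ifn_{[2^k,\infty)}$ with an integer $k \geq 1$, the same martingale lands exactly on the jump of $g$ if it gets that far.
Every $O_n$ then vanishes, and the bound is attained: $\Pr(S_\infty \geq 2^k) = 2^{-k} = Y_0$.

\end{document}
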